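\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Affinely invariant independence criteria of minimal order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Distance covariance, the HSIC and the criteria defined by radial positive definite independent kernels are averages of a function of four observations. They are invariant under rigid motions, but not under general affine maps. We prove that the least number of observations from which an affinely invariant independence criterion can be built is exactly $d+3$, where $d$ is the largest dimension of the random vectors. For two vectors with a joint density, this number is attained by a projectively invariant statistic that depends only on signs of determinants. For arbitrary laws and any number of vectors it is attained by a kernel criterion. With $d+2$ observations, every unbiased affinely invariant test of two vectors has constant power.
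\end{abstract}

\maketitle

\tableofcontents

\section{\textbf{Introduction}}

Let $\pi$ be the law of a pair of random vectors $X\in\R^{d}$ and $Y\in\R^{d'}$, $d\geq d'$, with marginals $\pi_{1}$ and $\pi_{2}$. Distance covariance \cite{SRB} and the Hilbert--Schmidt independence criterion (HSIC) \cite{GBSS} decide whether $X$ and $Y$ are independent through a number of the form
\begin{equation}\label{pdi}
\iint \mathfrak{I}((x,y),(x',y'))\,d[\pi-\pi_{1}\otimes\pi_{2}](x,y)\,d[\pi-\pi_{1}\otimes\pi_{2}](x',y').
\end{equation}
Guella \cite{G} introduced the positive definite independent (PDI) kernels as the natural class for such criteria. He showed that those which depend only on $\|x-x'\|$ and $\|y-y'\|$, and work in all dimensions, come from Bernstein functions of two variables. These criteria share two features. They are expectations of a function of four observations, so they have unbiased estimators, and they are invariant under rigid motions of each vector.

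Independence has many more symmetries. Classical multivariate analysis asks for invariance under all invertible affine maps of each vector, so that conclusions do not depend on the units or on the choice of linear coordinates. The usual way to obtain it is to standardize by the covariance matrices \cite{SRB,DEGR}, which requires second moments and gives up the first feature. Some loss is unavoidable, since affine invariance conflicts with weak continuity \cite{MS}. We ask whether the first feature can be kept, for every probability, and what then takes the place of the number four.

Here is an example. Take $d+3$ independent observations of $(X,Y)$. Let $v_{ij}$ be the volume of the simplex with vertices $X_{i},X_{j},X_{5},\ldots,X_{d+3}$. The largest of the products
$$
v_{12}v_{34},\qquad v_{13}v_{24},\qquad v_{14}v_{23}
$$
selects one of the three pairings of $\{1,2,3,4\}$, which we call $\mathfrak{p}(X)$. Define $\mathfrak{p}(Y)$ in the same way from $Y_{1},\ldots,Y_{d'+3}$. We prove that, for every $\pi$ with a density,
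\begin{equation}\label{example}
\Prob\big(\mathfrak{p}(X)=\mathfrak{p}(Y)\big)\geq\frac13,
\end{equation}
with equality if and only if $X$ and $Y$ are independent. No moments and no tuning parameters are involved, and the probability is invariant even under projective maps of each vector.

Our main result, Theorem \ref{main}, is that $d+3$ is the exact answer. An affinely invariant criterion based on $d+3$ observations exists for all probabilities, and none exists with fewer, even for probabilities with a density. The same number works for the mutual independence of any number of vectors.

For laws with a density, two rough bounds are easy. Generic sets of $d+1$ points of $\R^{d}$ are affinely equivalent, so at least $d+2$ observations are needed. Using $d+1$ observations as a coordinate system, as in \cite{CC}, and four more for a bounded HSIC gives $d+5$, but this construction breaks down when the law charges hyperplanes. The case $d+2$ cannot be excluded by counting invariants. Configurations of $d+2$ points have $d$ free parameters, and for $d'=1$ the multiple correlation test is already invariant and strictly unbiased within the normal family at this sample size.

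The closest earlier work is the sign covariance $\tau^{*}$ of Bergsma and Dassios \cite{BD}, anticipated by Yanagimoto \cite{Y}. It uses four observations and treats $d=d'=1$; its validity for all laws was recently proved in \cite{GH}. Its multivariate versions are invariant under coordinatewise monotone maps \cite{WDM} or under similarities \cite{KBW}. The interdirection test of \cite{GR} is affinely invariant but does not detect every alternative. The tests of \cite{SHDH} are consistent and distribution free, but they are not averages of a fixed function of finitely many observations. Minimal sample sizes for unbiased tests in multinomial models, without invariance, are studied in \cite{M}. We know of no earlier determination of the minimal order under affine invariance for $d\geq2$. We do not address the efficiency of the tests constructed here.

Section \ref{defs} fixes the terminology. Section \ref{sign} presents the criterion in Equation \ref{example}. Section \ref{anchored} constructs a criterion for arbitrary probabilities, from kernels that depend on $d-1$ of the observations. Section \ref{minimal} contains the impossibility theorem, the main result and their consequences for tests. All proofs are in Section \ref{proofs}.

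\section{\textbf{Definitions}}\label{defs}

Throughout, $N\geq2$, $E=\R^{d_{1}}\times\cdots\times\R^{d_{N}}$ and $d=\max_{i}d_{i}$. When $N=2$ we write $E=\R^{d}\times\R^{d'}$ with $d\geq d'\geq1$. For a Borel probability $\pi$ on $E$, we denote by $\pi_{i}$ its $i$-th marginal and by $\pi_{-i}$ the joint law of the other components. We call $\pi$ \textbf{independent} if it is the product of its $N$ marginals. This holds if and only if $\pi=\pi_{i}\otimes\pi_{-i}$ for every $i$. Densities are taken with respect to Lebesgue measure. A \textbf{flat} is a nonempty affine subspace.

\medskip
-\textbf{Criteria and their order}

A \textbf{functional of order $m$} is a map
$$
D(\pi)=\int_{E^{m}}h\,d\pi^{\otimes m},
$$
where $h$ is a bounded Borel function. Boundedness is automatic if the integral is to exist for every $\pi$. Otherwise, choose distinct $m$-tuples on which $|h|\geq(2^{n}m)^{m}$, $n\geq1$, and spread mass $2^{-n}$ evenly over the entries of the $n$-th one. A functional of order $m$ also has order $m+1$.

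Let $\mathcal{P}$ be either the class of all probabilities on $E$ or the class of those with a density. We say that $D$ is \textbf{affinely invariant} on $\mathcal{P}$ if its value does not change when an invertible affine map is applied to any one component. We say that $D$ is a \textbf{criterion} on $\mathcal{P}$ if $D\geq0$ on $\mathcal{P}$ and $D(\pi)=0$ exactly for the independent $\pi\in\mathcal{P}$.

A \textbf{test} with $n$ observations is a Borel function $\varphi:E^{n}\to[0,1]$, and its power is the functional $\int\varphi\,d\pi^{\otimes n}$. It is \textbf{unbiased} at level $\alpha$ if the power is at most $\alpha$ at the independent probabilities and at least $\alpha$ at the others.

\medskip
-\textbf{Positive definite kernels}

Let $K$ be a bounded continuous positive definite kernel on a separable metric space, with reproducing kernel Hilbert space $\mathcal{H}_{K}$. For a finite signed measure $\eta$, the integral $\iint K\,d\eta\,d\eta$ is the squared norm of the linear functional $f\mapsto\int f\,d\eta$ on $\mathcal{H}_{K}$. The space of a Kronecker product $K_{1}\otimes\cdots\otimes K_{N}$ contains the products $f_{1}\otimes\cdots\otimes f_{N}$ with $f_{i}\in\mathcal{H}_{K_{i}}$.

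\section{\textbf{A projectively invariant sign criterion}}\label{sign}

\begin{defn}\label{pairing}
For $x_{1},\ldots,x_{e+3}\in\R^{e}$ and $1\leq i,j\leq4$, let $[i,j]$ be the determinant with columns $(1,x_{i}),(1,x_{j}),(1,x_{5}),\ldots,(1,x_{e+3})$. The \textbf{pairing} $\mathfrak{p}(x)$ is the partition $\{\{i,j\},\{k,l\}\}$ of $\{1,2,3,4\}$ that maximizes $|[i,j][k,l]|$. The points $x_{5},\ldots,x_{e+3}$ are the \textbf{anchors}.
\end{defn}

The three numbers $[1,2][3,4]$, $[1,3][4,2]$ and $[1,4][2,3]$ add up to zero, by the Pl\"ucker relation. Hence, for points in general position, the maximizer is unique and is the one whose sign differs from the other two. So $\mathfrak{p}$ depends only on signs of determinants. A projective map multiplies the three numbers by a common factor, and therefore preserves $\mathfrak{p}$.

The hyperplanes through the anchors form a circle, and $\mathfrak{p}$ will turn out to be the \textbf{crossing pairing} of four points on it, that is, the pairing whose two chords meet. We therefore begin with the torus $(\R/\mathbb{Z})^{2}$. Let $B(t)=\{t\}-1/2$, where $\{t\}$ is the fractional part of $t$.

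\begin{lem}\label{circle}
Let $(U_{i},V_{i})$, $1\leq i\leq4$, be independent copies of a point $(U,V)$ of the torus with uniform marginals and density $c$. Put
$$
\Delta(u,v)=\E[B(U-u)B(V-v)],
$$
$$
\delta=\Delta(U_{1},V_{1})+\Delta(U_{2},V_{2})-\Delta(U_{1},V_{2})-\Delta(U_{2},V_{1}).
$$
The probability that $U_{1},\ldots,U_{4}$ and $V_{1},\ldots,V_{4}$ have the same crossing pairing is
$$
\frac13+\iint(72+24c)\,\Delta^{2}\,du\,dv+12\,\E\delta^{2}.
$$
It equals $1/3$ if and only if $U$ and $V$ are independent.
\end{lem}

The lower bound $1/3$ and its case of equality are due to Chan et al.\ \cite{CKN}, as a statement about the eight dihedral permutation patterns of length four. We include a direct proof, in the spirit of Yanagimoto's identity \cite{Y}.

\begin{theorem}\label{signthm}
Let $(X_{i},Y_{i})$, $1\leq i\leq d+3$, be independent with a common law $\pi$ that has a density on $\R^{d}\times\R^{d'}$. Then
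$$
\vartheta(\pi):=\Prob\big(\mathfrak{p}(X_{1},\ldots,X_{d+3})=\mathfrak{p}(Y_{1},\ldots,Y_{d'+3})\big)\geq\frac13,
$$
with equality if and only if $\pi$ is independent.
\end{theorem}

Conditioning on some observations and applying a univariate criterion to the rest is a known device, see \cite{HH}. The difficulty here is that the anchors for $X$ and for $Y$ come from the same observations, so they explore only the support of $\pi$, and not that of $\pi_{1}\otimes\pi_{2}$. No assumption on the support is made.

\section{\textbf{Anchored kernels and arbitrary probabilities}}\label{anchored}

We now allow atoms, singular parts and any number of vectors. Fix anchors $z=(z_{1},\ldots,z_{d-1})$ in $\R^{e}$, where $e\leq d$, and let $r\in\{1,2\}$. For $u=(u_{1},\ldots,u_{r})\in(\R^{e})^{r}$, let $L_{z}(u)$ be the flat spanned by the list $z_{1},\ldots,z_{d-1},u_{1},\ldots,u_{r}$, and let
$$
\Sigma_{u}=\sum(w-w')(w-w')^{\top},
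$$
where the sum runs over all pairs of entries $w,w'$ of this list. This matrix is positive definite on the direction space of $L_{z}(u)$. Determinants and inverses below are taken on that space.

Define $K_{z}^{r}(u,v)=0$ if $L_{z}(u)\neq L_{z}(v)$. Otherwise, with $\Sigma=(\Sigma_{u}+\Sigma_{v})/2$, define
\begin{equation}\label{kernel}
K_{z}^{r}(u,v)=\left(\frac{\sqrt{\det\Sigma_{u}\det\Sigma_{v}}}{\det\Sigma}\right)^{r/2}\frac{1}{1+\sum_{i=1}^{r}\langle\Sigma^{-1}(u_{i}-v_{i}),u_{i}-v_{i}\rangle},
\end{equation}
with the value $1$ if the common flat is a point. This is a Borel function of $(z,u,v)$ with values in $[0,1]$. It does not change when one invertible affine map is applied to all the points. On a fixed flat it is a nonstationary kernel of the type introduced by Paciorek and Schervish \cite{PS}.

\begin{lem}\label{universal}
Let $L$ be a flat for which the \textbf{class} $\Omega=\{u:L_{z}(u)=L\}$ is nonempty. Then $K_{z}^{r}$ is continuous and positive definite on $\Omega$. Every continuous function with compact support in $\Omega$ is a uniform limit of elements of its reproducing kernel Hilbert space.
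\end{lem}

For $z\in E^{d-1}$, let $z^{i}$ be the list of the $i$-th components. Define a kernel on pairs of points of $E$ by
$$
\mathcal{K}_{z}((x,x'),(y,y'))=\prod_{i=1}^{N}\Big[K^{1}_{z^{i}}(x_{i},y_{i})+K^{2}_{z^{i}}((x_{i},x_{i}'),(y_{i},y_{i}'))\Big].
$$
Let $s_{l}:E\times E\to E\times E$ exchange the $l$-th components of the two points, and put
$$
\Lambda_{l}=\pi\otimes\pi-(s_{l})_{*}(\pi\otimes\pi).
$$
The marginal of $\Lambda_{l}$ on the first point is $\pi-\pi_{l}\otimes\pi_{-l}$.

\begin{theorem}\label{allthm}
The functional
$$
D(\pi)=\sum_{l=1}^{N}\int_{E^{d-1}}\left[\iint\mathcal{K}_{z}\,d\Lambda_{l}\,d\Lambda_{l}\right]d\pi^{\otimes(d-1)}(z)
$$
has order $d+3$ and is an affinely invariant criterion on the class of all probabilities on $E$.
\end{theorem}

For $N=2$ and fixed anchors, the term $K^{1}\otimes K^{1}$ gives an expression of the form in Equation \ref{pdi}. The other terms are kernels on $E\times E$, a device also used in \cite[Section 6]{G}. They save one observation, because the two points of a pair complete the $d-1$ anchors to a coordinate system.

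Note that the order does not depend on $N$. A direct extension of Equation \ref{pdi} to $N$ vectors, as in \cite{G2}, involves $2N$ observations.

\section{\textbf{The minimal order}}\label{minimal}

The next theorem is the central step of the paper. It requires invariance in the first vector only.

\begin{theorem}\label{vanish}
Let $D$ be a functional of order $d+2$ on the probabilities with a density on $\R^{d}\times\R^{d'}$. Suppose that $D$ is nonnegative, vanishes at the independent probabilities and is invariant under the invertible affine maps of $\R^{d}$. Then $D$ vanishes identically.
\end{theorem}

The proof studies the first nonzero Taylor coefficient of $D$ at the independent probabilities. This is a nonnegative form on signed measures. When it is quadratic it plays the role of a PDI kernel that depends on the marginals, but it may have any even degree. We show that it vanishes by evaluating it on densities that are almost invariant under a solvable subgroup of the affine group. Such densities are familiar from the theory of amenable groups and from the Hunt--Stein theorem.

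\begin{theorem}\label{main}
For every $N\geq2$ and all dimensions $d_{1},\ldots,d_{N}\geq 1$, the least order of an affinely invariant criterion on $\R^{d_{1}}\times\cdots\times\R^{d_{N}}$ is
$$
\max_{i}d_{i}+3.
$$
This holds both on the class of all probabilities and on the class of probabilities with a density.
\end{theorem}

In particular, when $d\geq2$ no criterion of order four is affinely invariant, whether or not it comes from a PDI kernel. For tests, the transition is from no power at all to power against every alternative.

\begin{cor}\label{tests}
Consider the probabilities with a density on $\R^{d}\times\R^{d'}$, and let $0<\alpha<1$.
\begin{enumerate}
\item[$(i)$] If $n\leq d+2$, every affinely invariant test with $n$ observations that is unbiased at level $\alpha$ has power identically equal to $\alpha$.
\item[$(ii)$] If $n\geq d+3$, there is a projectively invariant test whose power equals $\alpha$ at every independent probability and exceeds $\alpha$ at every other one. At each of the latter, the power tends to $1$ as $n\to\infty$.
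\end{enumerate}
\end{cor}

\section{\textbf{Proofs}}\label{proofs}

\subsection{\textbf{Section \ref{sign}}}

\begin{proof}[\textbf{Proof of Lemma \ref{circle}}]
As a function of $u$, $B(t-u)$ has a unit jump at $t$ and slope $-1$ elsewhere. Since the marginals are uniform, $\Delta$ is Lipschitz and
\begin{equation}\label{derivs}
\begin{gathered}
\partial_{u}\Delta=\int B(t-v)c(u,t)\,dt,\qquad\partial_{v}\Delta=\int B(t-u)c(t,v)\,dt,\\
\partial_{v}\partial_{u}\Delta=c-1,
\end{gathered}
\end{equation}
where $\partial_{u}\Delta$ is absolutely continuous in $v$ for almost every $u$. In particular, $\Delta=0$ if and only if $c=1$ almost everywhere, so the last assertion follows from the formula.

By symmetry, the probability in question is three times the probability that both crossing pairings are $\{\{1,2\},\{3,4\}\}$. Condition on the first two points. Let $I$ be the positive arc from $U_{1}$ to $U_{2}$ and $J$ the positive arc from $V_{1}$ to $V_{2}$, with lengths $p$ and $q$. Off the endpoints we have $\mathbf{1}_{I}(u)-p=B(u-U_{2})-B(u-U_{1})$, and similarly for $J$. Therefore $I\times J$ has probability $pq+\delta$.

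The third and fourth points must fall in $I\times J$ and $I^{c}\times J^{c}$, or in $I\times J^{c}$ and $I^{c}\times J$, in either order. This has conditional probability
\begin{align*}
&2(pq+\delta)\big((1-p)(1-q)+\delta\big)+2\big(p(1-q)-\delta\big)\big((1-p)q-\delta\big)\\
&\qquad=4p(1-p)q(1-q)+8\delta\beta+4\delta^{2},
\end{align*}
where $\beta=(1-2p)(1-2q)/4=B(U_{2}-U_{1})B(V_{2}-V_{1})$.

We have $p(1-p)=\frac16-2\int B(U_{1}-u)B(U_{2}-u)\,du$, and the integral has mean zero. The same holds for $q$. Hence
$$
\E[4p(1-p)q(1-q)]=\frac19+16\iint\Delta^{2}.
$$

Conditioning on $(U_{1},V_{1})$ gives $\E[\Delta(U_{1},V_{1})\beta]=\iint\Delta^{2}c$. Next, $(U_{1},V_{2})$ is uniform on the torus, and $U_{2}$ and $V_{1}$ are conditionally independent given $(U_{1},V_{2})$. Equation \ref{derivs}, the oddness of $B$ and an integration by parts in $v$ give
$$
\E[\Delta(U_{1},V_{2})\beta]=-\iint\Delta\,\partial_{u}\Delta\,\partial_{v}\Delta=\frac12\iint\Delta^{2}(c-1).
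$$
Since $\beta$ is symmetric in the two points, $\E[\delta\beta]=\iint\Delta^{2}(c+1)$. Adding the three terms and multiplying by three proves the formula.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{signthm}}]
\emph{Step 1: the inequality.} Let $A\subset\R^{e}$ be a flat of codimension two, and let $\phi:\R^{e}\to\R^{2}$ be an affine surjection with zero set $A$. For $e=1$, put $A=\emptyset$ and $\phi(x)=(1,x)$. If $\phi(x)\neq0$ has argument $t$, let $\theta_{A}(x)$ be the point of the unit circle with argument $2t$. Another choice of $\phi$ changes $\theta_{A}$ by a homeomorphism of the circle.

If $A$ is spanned by the anchors, then $[i,j]$ is a fixed nonzero multiple of $\det(\phi(x_{i}),\phi(x_{j}))$. Thus $|[i,j]|$ is a fixed multiple of
$$
\|\phi(x_{i})\|\,\|\phi(x_{j})\|\,\|\theta_{A}(x_{i})-\theta_{A}(x_{j})\|.
$$
By Ptolemy's theorem, $\mathfrak{p}(x)$ is the crossing pairing of $\theta_{A}(x_{1}),\ldots,\theta_{A}(x_{4})$.

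Condition on the observations with indices $5,\ldots,d+3$. Almost surely the two lists of anchors span flats $A$ and $A'$ of codimension two. If $(X,Y)$ has law $\pi$, then $(\theta_{A}(X),\theta_{A'}(Y))$ has a density. Applying the two marginal distribution functions almost surely preserves the cyclic orders and produces a point of the torus as in Lemma \ref{circle}.

Call $(A,A')$ \emph{good} if $\theta_{A}(X)$ and $\theta_{A'}(Y)$ are independent. The lemma shows that $\vartheta(\pi)\geq1/3$, with equality if and only if the anchors almost surely span a good pair. This is the case when $\pi$ is independent, and the converse is immediate if $d=1$. From now on assume that $\vartheta(\pi)=1/3$ and $d\geq2$.

\emph{Step 2: all pairs through a point of the support are good.} Goodness is preserved by limits of flats, because the maps $\theta$ can be chosen to converge almost everywhere. Let $S$ be the support of $\pi$. It follows that any $d-1$ points of $S$ that span flats of codimension two, in the way described above, span a good pair.

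Let $(a,b)$ be a Lebesgue density point of $S$, and let $A\ni a$ and $A'\ni b$ have codimension two. (If $d'=1$, then $A'=\emptyset$ and there is no condition on $b$.) Choose vectors $(v_{i},w_{i})$, $1\leq i\leq d-1$, such that the points $a+v_{i}$ span $A$ and the first $d'-1$ points $b+w_{i}$ span $A'$. As $\epsilon\to0$, there are points of $S$ within distance $o(\epsilon)$ of $(a,b)+\epsilon(v_{i},w_{i})$. The flats they span converge to $A$ and $A'$, so $(A,A')$ is good. Since $\pi$ has a density, the density points are dense in $S$. Hence the conclusion holds for every $(a,b)\in S$.

\emph{Step 3: independence.} Let $M:\R^{d}\to\R^{2}$ and $M':\R^{d'}\to\R^{\min(d',2)}$ be linear surjections. The vector $(MX,M'Y)$ has a density $f$ on $\R^{s}$, where $s=2+\min(d',2)$. Let $S'$ be the support of its law, and let $f_{0}$ be the product of the densities of $MX$ and $M'Y$. Consider the continuous function
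$$
\Phi(t)=\int_{\R^{s}}\prod_{i=1}^{s}\sgn(w_{i}-t_{i})\,(f-f_{0})(w)\,dw.
$$

Let $t=(Ma,M'b)$ with $(a,b)\in S$. At $w=(MX,M'Y)$, the product of the first two signs is a function of $\theta_{A}(X)$, where $A=a+\ker M$. The product of the remaining signs is a function of $\theta_{A'}(Y)$, where $A'=b+\ker M'$ if $d'\geq2$ and $A'=\emptyset$ otherwise. By Step 2, $\Phi(t)=0$. Such points $t$ are dense in $S'$, so $\Phi$ vanishes on $S'$.

The alternating sum of $\Phi$ over the vertices of a cube $C$ with sides parallel to the axes is $\pm2^{s}\int_{C}(f-f_{0})$. Let $w$ be a density point of $S'$ and a Lebesgue point of $f-f_{0}$. The set of $t\in w+[0,\epsilon]^{s}$ for which some vertex of $t+[0,\epsilon]^{s}$ lies outside $S'$ has measure $o(\epsilon^{s})$. So for every small $\epsilon$ there is a cube of side $\epsilon$ inside $w+[0,2\epsilon]^{s}$ on which $f-f_{0}$ has integral zero. Hence $f(w)=f_{0}(w)$.

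Thus $f=f_{0}$ almost everywhere on $S'$. As in Hoeffding's argument \cite{H}, we compare total masses: $\int_{S'}f_{0}=\int_{S'}f=1$, so $f=f_{0}$ almost everywhere. Therefore $MX$ and $M'Y$ are independent. Every pair of linear functionals factors through some $M$ and $M'$, so the characteristic function of $\pi$ factorizes.
\end{proof}

\subsection{\textbf{Section \ref{anchored}}}

\begin{proof}[\textbf{Proof of Lemma \ref{universal}}]
The case where $L$ is a point is trivial. Otherwise identify $L$ with $\R^{p}$, so that $\Omega$ is an open subset of $\R^{pr}$. Continuity is clear from Equation \ref{kernel}. For $u\in\Omega$, let $A_{u}$ be the block diagonal matrix with $r$ blocks $\Sigma_{u}^{1/2}$, and consider the unitary operator
$$
(\mathcal{U}_{u}\phi)(w)=(\det A_{u})^{-1/2}\phi(A_{u}^{-1}(w-u)),\qquad\phi\in L^{2}(\R^{pr}).
$$
Let $\phi_{t}$ be the positive multiple of $e^{-2t\|w\|^{2}}$ with norm one. A Gaussian integration shows that $\langle\mathcal{U}_{u}\phi_{t},\mathcal{U}_{v}\phi_{t}\rangle$ is the first factor in Equation \ref{kernel} times $e^{-tQ}$, where $Q$ is the sum in the denominator of the second factor. Hence
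$$
K_{z}^{r}(u,v)=\int_{0}^{\infty}\langle\mathcal{U}_{u}\phi_{t},\mathcal{U}_{v}\phi_{t}\rangle e^{-t}\,dt.
$$
This proves positive definiteness. It also shows that the reproducing kernel Hilbert space contains the functions $u\mapsto\int\langle\mathcal{U}_{u}\phi_{t},F_{t}\rangle e^{-t}dt$ with $\int\|F_{t}\|^{2}e^{-t}dt<\infty$. Let $\mathcal{C}$ be its uniform closure.

Averaging over short intervals of $t$, we see that $\mathcal{C}$ contains $u\mapsto\langle\mathcal{U}_{u}\phi_{t},F\rangle$ for all $t>0$ and $F\in L^{2}$. By uniqueness of the Laplace transform, the $\phi_{t}$ span a dense subspace of the radial functions in $L^{2}$. So $\phi_{t}$ may be replaced by the indicator of a ball. For $\psi$ continuous with compact support in $\Omega$, extended by zero, it follows that $\mathcal{C}$ contains
$$
\psi_{\epsilon}(u)=(\det A_{u})^{1/2}\,\frac{1}{|B_{\epsilon}|}\int_{B_{\epsilon}}\psi(u+A_{u}w)\,dw,
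$$
where $B_{\epsilon}$ is the ball of radius $\epsilon$ centered at the origin.

For $\xi\in\R^{p}$ put $\|\xi\|_{u}=\langle\Sigma_{u}\xi,\xi\rangle^{1/2}$. This is the Euclidean norm of the vector of pairwise differences of the values of $\langle\xi,\cdot\rangle$ on the list $z,u$. If $u'=u+A_{u}w$ with $\|w\|\leq\epsilon$, each of these values changes by at most $\epsilon\|\xi\|_{u}$. Hence, for $\epsilon$ small in terms of $d$, we have $\|\xi\|_{u}\leq2\|\xi\|_{u'}$ for all $\xi$.

If $u'$ lies in the support of $\psi$, this bounds $A_{u}$ and gives $\|u-u'\|\leq C\epsilon$. So the $\psi_{\epsilon}$ are supported in a fixed compact subset of $\Omega$ for small $\epsilon$, and they converge uniformly to $(\det A_{u})^{1/2}\psi(u)$. The weight $(\det A_{u})^{1/2}$ is positive and continuous, which finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{allthm}}]
Let $a$ and $b$ be independent with law $\pi\otimes\pi$. The inner double integral is the expectation of
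$$
\mathcal{K}_{z}(a,b)-\mathcal{K}_{z}(s_{l}a,b)-\mathcal{K}_{z}(a,s_{l}b)+\mathcal{K}_{z}(s_{l}a,s_{l}b).
$$
This is a bounded, affinely invariant function of $(d-1)+4$ observations. If $\pi$ is independent, then every $\Lambda_{l}$ is zero and $D(\pi)=0$.

\emph{Step 1: positivity.} Fix $z$ and $l$, and expand $\mathcal{K}_{z}$ as a sum of Kronecker products indexed by $r\in\{1,2\}^{N}$. Let $\eta_{l,r}$ be the marginal of $\Lambda_{l}$ that keeps $x_{i}$ when $r_{i}=1$ and $(x_{i},x_{i}')$ when $r_{i}=2$.

The product indexed by $r$ vanishes unless both arguments lie in the same product of classes $\Omega=\Omega_{1}\times\cdots\times\Omega_{N}$. Only countably many $\Omega$ have $|\eta_{l,r}|(\Omega)>0$, and by Fubini's theorem the others together contribute nothing. The contribution of each $\Omega$ is a squared norm, so $D\geq0$.

If a contribution is zero, Lemma \ref{universal} shows that the restriction of $\eta_{l,r}$ to $\Omega$ annihilates all products of continuous functions with compact support, so it is the zero measure. From now on assume that $D(\pi)=0$. Then, for $\pi^{\otimes(d-1)}$-almost every $z$,
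\begin{equation}\label{classes}
\text{every }\eta_{l,r}\text{ restricts to zero on every product of classes.}
\end{equation}

\emph{Step 2: one product of flats.} Let $L=L_{1}\times\cdots\times L_{N}$ be a product of flats. Suppose that $L$ carries a nonzero measure $\pi'$, with $0\leq\pi'\leq\pi$, whose $i$-th marginal gives no mass to any proper subflat of $L_{i}$, for every $i$. We claim that $\pi$ and $\pi_{l}\otimes\pi_{-l}$ agree on the Borel subsets of $L$.

Draw the anchors independently from the normalization of $\pi'$. Then Equation \ref{classes} holds almost surely. In component $i$, each new anchor almost surely enlarges any given proper subflat of $L_{i}$. There are two cases.

Suppose that $\dim L_{i}\leq d-1$, and put $r_{i}=1$. For a fixed $x\in L_{i}$ we have $L_{z^{i}}(x)=L_{i}$ almost surely, and this never happens for $x\notin L_{i}$. By Fubini's theorem, almost surely $L_{i}$ coincides with one class up to a $\pi_{i}$-null set.

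Suppose that $\dim L_{i}=d$, so that $L_{i}=\R^{d}$, and put $r_{i}=2$. For fixed $x\neq x'$ we have $L_{z^{i}}(x,x')=\R^{d}$ almost surely. The mass of $\pi_{i}\otimes\pi_{i}$ on the diagonal is carried by countably many points. So, almost surely, countably many classes cover $L_{i}\times L_{i}$ up to a $\pi_{i}\otimes\pi_{i}$-null set.

Fix anchors with all these properties. The marginal of $|\Lambda_{l}|$ in $(x_{i},x_{i}')$ is at most $2\pi_{i}\otimes\pi_{i}$, so the null sets may be ignored. By Equation \ref{classes}, $\eta_{l,r}$ restricts to zero on $\{x\in L\}$. Integrating out the remaining $x_{i}'$ proves the claim.

\emph{Step 3: exhaustion.} Fix $l$. Among the countable unions of products of flats on which $\pi$ and $\pi_{l}\otimes\pi_{-l}$ agree, choose a set $W$ with $\pi(W)$ maximal. Suppose that $\pi(W)<1$, and take a product of flats $L$ of least dimension with $\pi(L\setminus W)>0$. The restriction of $\pi$ to $L\setminus W$ satisfies the hypothesis of Step 2, so $W\cup L$ contradicts maximality.

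Hence $\pi(W)=1$, and so $\pi=\pi_{l}\otimes\pi_{-l}$ because both are probabilities. As $l$ is arbitrary, $\pi$ is independent.
\end{proof}

\subsection{\textbf{Section \ref{minimal}}}

Let $D$ be as in Theorem \ref{vanish}, put $m=d+2$ and write $L^{1}=L^{1}(\R^{d}\times\R^{d'})$. We may take $h$ symmetric in its $m$ arguments. Then
$$
H(\rho_{1},\ldots,\rho_{m})=\int h(w_{1},\ldots,w_{m})\prod_{i=1}^{m}\rho_{i}(w_{i})\,dw
$$
is a bounded symmetric multilinear form on $L^{1}$. By homogeneity, $H(\rho,\ldots,\rho)\geq0$ for $\rho\geq0$, with equality when $\rho=\mu\otimes q$ and $\mu,q\geq0$.

We may also assume that $h$ is invariant at every point. Indeed, polarization gives $h(gw)=h(w)$ for almost every $w$, for each invertible affine map $g$ of $\R^{d}$. Consider the set of $w$ for which $g\mapsto h(gw)$ is constant almost everywhere for Haar measure. It is Borel, invariant and symmetric, and by Fubini's theorem it has full measure. Replacing $h$ by this constant on the set, and by zero elsewhere, does not change $H$.

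Write the points of $\R^{d}$ as $x=(\bar x,u)\in\R^{d-1}\times\R$. A \textbf{vertical map} is a map $(\bar x,u)\mapsto(\bar x,su+\ell(\bar x))$, with $s\neq0$ and $\ell$ affine. Put
$$
\V=\Big\{\lambda\in L^{1}:\ \int\lambda(\bar x,u,y)\,du=0\text{ for almost every }(\bar x,y)\Big\}.
$$

For $R\geq1$, let $\omega_{R}$ be the probability density on $\R$ that equals $(2R|u|)^{-1}$ for $e^{R}<|u|<e^{2R}$ and vanishes elsewhere. Its image under $u\mapsto su+b$ is within $L^{1}$ distance
\begin{equation}\label{folner}
\frac{2\,|\log|s||+2|b|}{R}
\end{equation}
of $\omega_{R}$. For the dilation, use that $\log|u|$ is uniform on $[R,2R]$. For the translation, use that the function $\omega_{R}$ has total variation at most $2/R$.

From $\omega_{R}$ we build two families. The \textbf{column} over $\rho\in L^{1}$ is
$$
\rho^{R}(\bar x,u,y)=\omega_{R}(u)\int\rho(\bar x,t,y)\,dt.
$$
Note that $\|\rho^{R}\|_{1}\leq\|\rho\|_{1}$ and $\rho-\rho^{R}\in\V$. The \textbf{needle} $\sigma_{a}^{R}$ at $a\in\R^{d}$ is the density of $a+e^{-3R}(\xi,\zeta)$, where $\xi$ is uniform on the unit ball of $\R^{d-1}$ and $\zeta$ is independent with density $\omega_{R}$. It concentrates at $a$ as $R\to\infty$.

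By Equation \ref{folner} and dominated convergence, as $R\to\infty$,
\begin{equation}\label{almost}
\begin{aligned}
\|g_{*}\rho^{R}-\rho^{R}\|_{1}&\to0&&\text{for every vertical map }g,\\
\|g_{*}\sigma_{a}^{R}-\sigma_{a}^{R}\|_{1}&\to0&&\text{for every vertical map }g\text{ that fixes }a.
\end{aligned}
\end{equation}

\begin{lem}\label{key}
Fix $\rho_{1}\in\V$, $\rho_{2},\ldots,\rho_{r}\in L^{1}$, $q\in L^{1}(\R^{d'})$ and an affinely independent set $A\subset\R^{d}$, possibly empty, with $r+|A|\leq d+1$. Let each of $\rho_{r+1},\ldots,\rho_{m}$ be either a column over a fixed element of $L^{1}$, or of the form $\sigma_{a}^{R}\otimes q$ with $a\in A$, each with its own parameter $R$. Then $H(\rho_{1},\ldots,\rho_{m})\to0$ as the smallest parameter tends to infinity.
\end{lem}

\begin{proof}
Let $\Theta((x_{1},y_{1}),\ldots,(x_{r},y_{r}))$ be the integral of $h$ against $\rho_{r+1},\ldots,\rho_{m}$. It is bounded uniformly in the parameters. For almost every $(x_{1},\ldots,x_{r})$, these points together with those of $A$ are affinely independent. Then there is an affine function $\kappa$ that equals $1$ at $x_{1}$ and vanishes at $x_{2},\ldots,x_{r}$ and on $A$.

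Let $e_{d}$ be the last basis vector. For all but at most one $c\in\R$, the map $g(x)=x+c\kappa(x)e_{d}$ is vertical. It sends $x_{1}$ to $x_{1}+ce_{d}$ and fixes the other points. By the invariance of $h$ and Equation \ref{almost}, the change in $\Theta$ caused by replacing $x_{1}$ with $x_{1}+ce_{d}$ tends to zero.

Let $\Theta'$ be the average of $\Theta$ over the last coordinate of $x_{1}$, with respect to a fixed probability density. We have shown that $\Theta-\Theta'\to0$ almost everywhere. Since $\rho_{1}\in\V$, the integral of $\Theta'$ against $\rho_{1},\ldots,\rho_{r}$ is zero. The lemma follows by dominated convergence.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{vanish}}]
Suppose that $D$ is not identically zero.

\emph{Step 1: the leading form.} Let $H_{k}(\lambda;\rho)$ be the value of $H$ on $k$ copies of $\lambda$ and $m-k$ copies of $\rho$. Let $k$ be the least integer such that $H_{k}(\lambda;\mu\otimes q)\neq0$ for some $\lambda\in L^{1}$ and some $\mu,q\geq0$. Then $1\leq k\leq m$. If $|\lambda|\leq C\mu\otimes q$, then for small $\epsilon$ of either sign,
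$$
0\leq H(\mu\otimes q+\epsilon\lambda,\ldots,\mu\otimes q+\epsilon\lambda)=\binom{m}{k}\epsilon^{k}H_{k}(\lambda;\mu\otimes q)+O(\epsilon^{k+1}).
$$
Every triple $(\lambda,\mu,q)$ with $\mu,q\geq 0$ is a limit of such triples: make $\mu$ and $q$ strictly positive and truncate $\lambda$. Hence $k$ is even, so $k\geq2$, and $H_{k}(\lambda;\mu\otimes q)\geq0$ always.

Put $j=m-k$, and fix $q\geq0$ for which $H_{k}(\lambda;\mu\otimes q)$ is not identically zero. Define
$$
T(\lambda_{1},\ldots,\lambda_{k};\mu_{1},\ldots,\mu_{j})=H(\lambda_{1},\ldots,\lambda_{k},\mu_{1}\otimes q,\ldots,\mu_{j}\otimes q).
$$
A single entry on either side of the semicolon stands for a constant list. We have
\begin{equation}\label{positive}
T(\lambda;\mu)\geq0,\qquad\lambda\in L^{1},\ \mu\geq0.
\end{equation}
By the minimality of $k$, $H_{k-1}(\lambda;\mu\otimes(q+\epsilon\eta))=0$ for all $\epsilon\geq0$ and $\eta\geq0$. Take the coefficient of $\epsilon$, extend linearly in $\eta$ and polarize in $\lambda$. This gives
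\begin{equation}\label{centered}
T(\mu\otimes\eta,\lambda_{2},\ldots,\lambda_{k};\mu)=0,\qquad\mu\geq0,\ \eta\in L^{1}(\R^{d'}),\ \lambda_{i}\in L^{1}.
\end{equation}
We will deduce that $T(\lambda;\mu)=0$ for all $\lambda$ and all $\mu\geq0$, which is a contradiction.

\emph{Step 2: monotonicity.} We claim that
\begin{equation}\label{monotone}
0\leq T(\lambda;\mu_{0})\leq T(\lambda;\mu),\qquad\lambda\in\V,\ 0\leq\mu_{0}\leq\mu.
\end{equation}
This is trivial if $j=0$. Otherwise, take affinely independent points $a_{1},\ldots,a_{j}$, and expand the nonnegative number $T(\lambda;\sigma_{a_{1}}^{R}+\cdots+\sigma_{a_{j}}^{R})$. A term in which some needle is repeated has $k$ fixed arguments and at most $j-1$ distinct centers. Since $k+j-1=d+1$, it tends to zero by Lemma \ref{key}. Therefore
$$
\liminf_{R\to\infty}T(\lambda;\sigma_{a_{1}}^{R},\ldots,\sigma_{a_{j}}^{R})\geq0.
$$
This holds for almost every $(a_{1},\ldots,a_{j})$, because $j\leq d$.

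Integrate against $\mu_{1}(a_{1})\cdots\mu_{j}(a_{j})$, with $\mu_{i}\geq0$. Since $\mu_{i}*\sigma_{0}^{R}\to\mu_{i}$ in $L^{1}(\R^{d})$, Fatou's lemma gives $T(\lambda;\mu_{1},\ldots,\mu_{j})\geq0$. Equation \ref{monotone} follows by expanding $\mu=\mu_{0}+(\mu-\mu_{0})$.

\emph{Step 3: an almost null vector.} Fix $0\leq\mu_{0}\leq\mu$ and $\eta\in L^{1}(\R^{d'})$, and put $\tau=\mu\otimes\eta$. Given $n$, choose $n\leq R_{1}<\cdots<R_{n}$ successively so that
$$
|T(\tau^{R_{i}},\tau^{R_{i_{2}}},\ldots,\tau^{R_{i_{k}}};\mu)|\leq\frac1n\qquad\text{whenever }i_{2},\ldots,i_{k}<i.
$$
This is possible. By Equation \ref{centered}, the second argument can be replaced by $\tau^{R_{i_{2}}}-\tau\in\V$, and then Lemma \ref{key} applies as $R_{i}\to\infty$, with $r=d+1$.

Put $\tau_{n}=(\tau^{R_{1}}+\cdots+\tau^{R_{n}})/n$. Among the $n^{k}$ terms in the expansion of $T(\tau_{n};\mu)$, at most $\binom k2n^{k-1}$ have a repeated index. Consequently
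\begin{equation}\label{null}
T(\tau_{n};\mu)\to0.
\end{equation}

\emph{Step 4: $T$ vanishes on $\V$.} For $\lambda\in\V$ and $c\in\R$, the function $\lambda_{c,n}=\lambda+c(\tau-\tau_{n})$ belongs to $\V$. By Equation \ref{centered},
$$
T(\lambda_{c,n};\mu)=T(\lambda-c\tau_{n};\mu).
$$
In the expansion of the right hand side, the terms that contain both $\lambda$ and $\tau_{n}$ tend to zero by Lemma \ref{key}. With Equation \ref{null}, this gives $T(\lambda_{c,n};\mu)\to T(\lambda;\mu)$.

The polynomials $c\mapsto T(\lambda_{c,n};\mu_{0})$ have degree at most $k$ and bounded coefficients, so a subsequence converges to a polynomial $p$. By Equation \ref{monotone},
$$
0\leq p(c)\leq T(\lambda;\mu),\qquad c\in\R.
$$
Hence $p$ is constant. Since $k\geq2$, Lemma \ref{key} shows that its linear coefficient is $kT(\tau,\lambda,\ldots,\lambda;\mu_{0})$. Thus
$$
T(\mu\otimes\eta,\lambda,\ldots,\lambda;\mu_{0})=0\qquad\text{for all }\mu\geq\mu_{0}\text{ and all }\eta.
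$$
These functions $\mu\otimes\eta$ span a dense subspace of $L^{1}$. So $T(\lambda;\mu_{0})=0$ for all $\lambda\in\V$ and $\mu_{0}\geq0$.

\emph{Step 5: conclusion.} Let $\lambda\in\V$ and $\rho_{2},\ldots,\rho_{k}\in L^{1}$. By Step 4 and polarization,
$$
T(\lambda,\rho_{2}-\rho_{2}^{R},\ldots,\rho_{k}-\rho_{k}^{R};\mu_{0})=0.
$$
Letting $R\to\infty$ and using Lemma \ref{key} once more, we obtain
\begin{equation}\label{one}
T(\lambda,\rho_{2},\ldots,\rho_{k};\mu_{0})=0.
\end{equation}
Step 1 did not single out any coordinate. So Equation \ref{one} also holds for $\lambda\in\V_{i}$, $1\leq i\leq d$, where $\V_{i}$ is defined like $\V$ with the $i$-th coordinate in place of the last.

Every $\lambda\in L^{1}$ with $\int\lambda(x,y)\,dx=0$ for almost every $y$ belongs to $\V_{1}+\cdots+\V_{d}$. To see this, integrate out the coordinates of $x$ one at a time, each time multiplying by a fixed probability density in that coordinate. The $i$-th step changes the function by an element of $\V_{i}$, and the final result is zero.

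Finally, let $\rho\in L^{1}$ and $\mu_{0}\neq0$, and put $\eta(y)=\int\rho(x,y)\,dx\big/\int\mu_{0}$. Then Equation \ref{one} applies to $\lambda=\rho-\mu_{0}\otimes\eta$. Together with Equation \ref{centered}, this gives $T(\rho;\mu_{0})=0$. The case $\mu_{0}=0$ follows by continuity. This contradicts the choice of $k$ and $q$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Theorem \ref{allthm} provides a criterion of order $d+3$ on both classes. Suppose that $D$ is an affinely invariant criterion of order $d+2$ on either class, and number the components so that $d_{1}=d$. Let $\gamma$ be the standard Gaussian law on the components $3,\ldots,N$. The map $\pi\mapsto D(\pi\otimes\gamma)$, on the probabilities with a density on $\R^{d_{1}}\times\R^{d_{2}}$, satisfies the hypotheses of Theorem \ref{vanish}. So it vanishes identically, which is impossible for a criterion.
\end{proof}

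\begin{proof}[\textbf{Proof of Corollary \ref{tests}}]
The power of a test is continuous in total variation, and every independent density is a limit of densities that are not independent. So an unbiased test has power exactly $\alpha$ at the independent densities. Theorem \ref{vanish}, applied to the power minus $\alpha$, proves $(i)$.

For $(ii)$, split the sample into $b=\lfloor n/(d+3)\rfloor$ disjoint blocks of size $d+3$, and count the blocks in which the two pairings agree. The count is binomial with parameters $b$ and $\vartheta(\pi)$. Use the randomized one-sided binomial test of $\vartheta=1/3$ against $\vartheta>1/3$ with exact size $\alpha$. Its power is strictly increasing in $\vartheta$, and tends to $1$ as $b\to\infty$ when $\vartheta>1/3$. The claim follows from Theorem \ref{signthm}.
\end{proof}

\end{document}
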